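# THE SATURATION THRESHOLD OF THE CRAMÉR-RAO BOUND FOR SPARSE BAYESIAN LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Koochakzadeh and Pal showed that the Cramér-Rao Bound (CRB) for a nonzero hyper-parameter in Sparse Bayesian Learning (SBL) stays above a positive floor as the number of measurements $M$ grows. They left open both upper bounds and the behavior of zero hyper-parameters for unnormalized dictionaries. This paper gives matching upper and lower bounds for i.i.d. random dictionaries, uniformly over the hyper-parameters, the noise power and the number of columns $N$, which may be of order $M^2$. Let $\gamma$ be the ratio of $N$ to its largest identifiable value, and let $\kappa M$ hyper-parameters be nonzero and of constant order. If $\gamma+\kappa^2\le1$, the known floor is the true limit and the CRB of the zero elements vanishes. If $\gamma+\kappa^2>1$, all elements saturate at strictly higher levels, which we compute. In particular, zero elements can saturate with fewer sources than measurements. A deterministic inequality shows that no dictionary with well-conditioned active columns has a better threshold for the zero elements.

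***Index Terms*—** Sparse Bayesian Learning, Cramér-Rao Bounds, saturation, Khatri-Rao product, random matrices.

## 1. INTRODUCTION

Sparse Bayesian Learning [1] treats the linear model

$$y=Ax+w,\qquad A=[a_1,\dots,a_N]\in\mathbb F^{M\times N},\quad \mathbb F\in\{\mathbb R,\mathbb C\},\tag{1}$$

by giving each $x_j$ a Gaussian prior whose variance $p_j$ is learned from the data. Prasad and Murthy [2] derived the marginalized CRB (MCRB) for these hyper-parameters. Pal and Vaidyanathan [3] showed that it can be finite for $N$ of order $M^2$.

The main theorem of Koochakzadeh and Pal [4] states that the MCRB of $p_i$ is at least $2p_i^2$ for real data and $p_i^2$ for complex data. Their proof discards the cost of not knowing the other $N-1$ hyper-parameters. We show that, for a random dictionary, this cost is captured by one scalar that solves an explicit equation. This gives the limit of the MCRB, and a necessary and sufficient condition for the floor in [4] to be reached.

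**Related Work.** For zero elements, [4] proves saturation when the columns are normalized, or when there are at least $M$ active columns and they are well conditioned. For a fixed sensor array, the CRB on directions of arrival is known to saturate at high SNR when there are at least as many sources as sensors [5]. The regime $N\asymp M^2$ is studied in [6, 7] with emphasis on identifiability, and [8] analyzes stationary points of SBL for $N\asymp M$.

On the random matrix side, [9] finds the limiting spectrum of Hadamard squares of Gram matrices with independent anisotropic samples. The principle that random linear constraints act like a ridge penalty is known from sketching and regression [10, 11, 12], and Lemma 2 below is a version of it. These results do not directly give the MCRB. Here the weight in the Fisher matrix is built from the same columns as the constraints, and its condition number is unrestricted. Lemmas 3 and 4 deal with this dependence.

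**Notations.** $\mathbb H$ is the real vector space of Hermitian $M\times M$ matrices over $\mathbb F$, with $\langle X,Y\rangle=\operatorname{tr}XY$. Its dimension $d=d_M$ is $M(M+1)/2$ for $\mathbb R$ and $M^2$ for $\mathbb C$. We put $\eta=1/2$ for $\mathbb R$ and $\eta=1$ for $\mathbb C$. Limits are taken as $M\to\infty$, and "w.h.p." means with probability tending to one. The symbol $o_P(1)$ denotes a term tending to zero in probability, and $c$ denotes a constant that may change between lines.

## 2. STATISTICAL MODEL FOR SBL

Let $x$ and $w$ be independent centered Gaussian vectors (circular if $\mathbb F=\mathbb C$) with covariances $P=\operatorname{diag}(p_1,\dots,p_N)$ and $\sigma^2I$. The noise power $\sigma^2>0$ is known, and $K$ of the $p_j$ are nonzero. With $X_j=a_ja_j^H$, the covariance of $y$ and its eigendecomposition are

$$R=\sigma^2I+\sum_jp_jX_j=\sum_{k=1}^Mr_ku_ku_k^H .$$

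Define $\mathcal T_R(Q)=RQR$ on $\mathbb H$. Its eigenvalues are the products $r_kr_l$, over all pairs for $\mathbb C$ and over $k\le l$ for $\mathbb R$. If $0\preceq R\preceq R'$, then $\mathcal T_R\preceq\mathcal T_{R'}$, as one sees by replacing the two factors one at a time.

### 2.1. Review of the Marginalized Cramér-Rao Bound

The Fisher matrix has entries $J_{jk}=\eta\langle X_j,\mathcal T_R^{-1}X_k\rangle$. It is invertible exactly when the $X_j$ are linearly independent [3]. The MCRB is $C=J^{-1}$. The formula for the minimum-norm solution of a linear system gives

$$\eta C_{ii}=\min\{\operatorname{tr}(RQRQ):\ Q\in\mathbb H,\ a_j^HQa_j=\delta_{ij}\text{ for all }j\}.\tag{2}$$

Let $Q_i$ be the minimizer. Rao's estimator $y^HQ_iy-\sigma^2\operatorname{tr}Q_i$ [13] is unbiased for $p_i$ everywhere, and has variance $C_{ii}$ at the point where $Q_i$ was computed. Thus $C_{ii}$ is exactly the smallest variance that an unbiased estimator can have at that point.

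For a fixed index $i$, a subspace $V\subseteq\mathbb H$ and $t\ge0$, define

$$h(R,t,V)=\max_{Q\in V}\big\{2a_i^HQa_i-\operatorname{tr}(RQRQ)-t\|Q\|_F^2\big\}.\tag{3}$$

This decreases in $R$ and $t$, and increases in $V$. If $R\preceq\lambda R'$ with $\lambda\ge1$, then $h(R',t,V)\le\lambda^2h(R,t,V)$. By (2),

$$\frac1{\eta C_{ii}}=h\big(R,0,\{X_j:j\ne i\}^\perp\big),\tag{4}$$

while without constraints

$$h(R,t):=h(R,t,\mathbb H)=\sum_{k,l=1}^M\frac{|u_k^Ha_i|^2\,|u_l^Ha_i|^2}{r_kr_l+t}.\tag{5}$$

In this notation, the argument of [4] reads

$$\eta C_{ii}\ge 1/h(R,0)=(a_i^HR^{-1}a_i)^{-2}\ge p_i^2.\tag{6}$$

## 3. SATURATION OF THE MCRB

We first show that the left inequality in (6) becomes an asymptotic equality once $t=0$ is replaced by a suitable $t$. For $N/d\to\gamma$ and $K/M\to\kappa$, this has two consequences.

(i) **Nonzero elements.** The CRB tends to $p_i^2/\eta$ if and only if $\gamma+\kappa^2\le1$.

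(ii) **Zero elements.** The CRB saturates if and only if $\gamma+\kappa^2>1$. Below this threshold there are two regimes, with decay $M^{-2}$ and $M^{-1}$.

### 3.1. Matching Bounds for Random Dictionaries

**Assumption A.** The entries of $A$ are i.i.d. copies of a fixed sub-Gaussian variable $\chi$ with a density on $\mathbb F$. They satisfy $\mathbb E\chi=0$ and $\mathbb E|\chi|^2=1$, and also $\mathbb E\chi^2=0$ if $\mathbb F=\mathbb C$.

A nonzero Hermitian form vanishes only on a null set, so $J$ is almost surely invertible for every $N\le d$. Define

$$\psi_R(t)=\frac1{M^2}\sum_{k,l=1}^M\frac t{r_kr_l+t}.$$

For $0<g<1$, let $t_R(g)$ be the unique solution of $\psi_R(t)=g$, and let $t_R(g)=0$ for $g\le0$. Put $\Phi_i(g)=1/h(R,t_R(g))$ for $g<1$, and $\Phi_i(g)=\infty$ for $g\ge1$.

**Theorem 1.** *Under Assumption A, for every $\epsilon\in(0,1)$, the probability that*

$$(1-\epsilon)\,\Phi_i\Big(\frac Nd-\epsilon\Big)\ \le\ \eta C_{ii}\ \le\ (1+\epsilon)\,\Phi_i\Big(\frac Nd+\epsilon\Big)$$

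*tends to one as $M\to\infty$, uniformly over all $N\le d$, $i\le N$, $p\in[0,\infty)^N$ and $\sigma^2>0$.*

The proof uses four lemmas. They hold along arbitrary sequences of their deterministic data. Hence they hold uniformly, and may be applied conditionally.

Let $a$ be a column of $A$, $X=aa^H$ and $\omega=\operatorname{Var}|\chi|^2>0$. Define an operator $\Sigma$ on $\mathbb H$ by $\langle Q,\Sigma Q\rangle=\eta\,\mathbb E(a^HQa)^2$. Expanding the square gives

$$\langle Q,\Sigma Q\rangle=\|Q\|_F^2+(\eta\omega-1)\|\operatorname{diag}Q\|_F^2+\eta(\operatorname{tr}Q)^2.\tag{7}$$

Thus $\Sigma$ is the identity on matrices with zero diagonal, and $\Sigma\succeq c_0:=\min(1,\eta\omega)$. Also $\operatorname{Var}(a^HQa)\le c\|Q\|_F^2$.

**Lemma 1.** *For every self-adjoint operator $B$ on $\mathbb H$,*

$$\|\langle X,BX\rangle-\mathbb E\langle X,BX\rangle\|_{L^{10}}\le c\,d^{4/5}\|B\|.\tag{8}$$

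*The orthogonal projection $z$ of $\sqrt\eta\,\Sigma^{-1/2}X$ onto any subspace has identity second moment on that subspace. For all vectors $v$ and self-adjoint operators $B$ there,*

$$\|\langle z,v\rangle\|_{L^4}\le\beta\|v\|,\qquad\|\langle z,Bz\rangle-\operatorname{tr}B\|_{L^{10}}\le\beta d^{4/5}\|B\|,\tag{9}$$

*where $\beta\ge1$ depends only on the law of $\chi$.*

*Proof.* Let $\|B\|\le1$, $f=\langle X,BX\rangle$ and $W=BX$, so that $\|W\|_F\le\|a\|^2$. Resampling the $k$th entry of $a$ adds $\zeta e_k$ to $a$ for some scalar $\zeta$. It therefore adds $\zeta e_ka^H+\bar\zeta ae_k^H+|\zeta|^2e_ke_k^H$ to $X$, and the new value $f_k$ satisfies

$$|f_k-f|\le c(1+|\zeta|^4)\big(|[Wa]_k|+\|a\|^2+1\big).$$

Consequently,

$$\Omega:=\sum_k\mathbb E[(f_k-f)^2\mid a]\le c(1+\|a\|_\infty^8)(\|a\|^6+M\|a\|^4+M),$$

and $\|\Omega\|_{L^5}=O(M^3\log^4M)$. The moment Efron-Stein inequality [14] states that $\|f-\mathbb Ef\|_{L^{10}}\le c\|\Omega\|_{L^5}^{1/2}$. This proves (8) and, since $\Sigma\succeq c_0$, the second part of (9). The first part follows from (7) and the standard bound $\|a^HQa-\operatorname{tr}Q\|_{L^4}\le c\|Q\|_F$ [15, Lemma B.26]. □

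The next lemma trades independent constraints for a ridge penalty. Its first step follows the martingale interpolation of Cheng and Montanari [11]. Its second step, in the spirit of barrier arguments such as [16], removes the remaining ridge without any condition on the spectrum.

**Lemma 2.** *Fix $\epsilon\in(0,1)$. Let $z_1,\dots,z_n$ be i.i.d. vectors in a real Euclidean space of dimension at most $d$, with identity second moment and satisfying (9). Let $T\succ0$, $t>0$ and $v$ be deterministic, with $D:=\operatorname{tr}\,t(T+t)^{-1}\ge\epsilon d$. Put*

$$Y_0=\langle v,(T+t)^{-1}v\rangle,\qquad Y_*=\max_{q\perp z_1,\dots,z_n}\{2\langle v,q\rangle-\langle q,Tq\rangle\}.$$

*(a) If $n\le D-\epsilon d$, then $Y_*\ge(1-o_P(1))Y_0$.*

*(b) If $n\ge D+\epsilon d$, then $Y_*\le(1+o_P(1))Y_0$.*

*Proof.* We may take $t=1$ and $v\ne0$. Let $G_j(s)$ be the inverse of the compression of $T+s$ to $\{z_1,\dots,z_j\}^\perp$, extended by zero. It decreases in $j$ and $s$, and $Y_*=\langle v,G_n(0)v\rangle$.

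Consider a move that lowers $s$ by $\Delta$ and then adds the constraint $z=z_{j+1}$. With $G=G_j(s)$, $H=G_j(s-\Delta)$ and $G'=G_{j+1}(s-\Delta)$, we have

$$G=H(1+\Delta H)^{-1},\qquad G'=H-\frac{Hzz^TH}{\langle z,Hz\rangle},$$

where $0/0=0$. For $B$ equal to the identity or to $vv^T$, write

$$Y=\operatorname{tr}BG,\quad\hat Y=\operatorname{tr}BH,\quad Y'=\operatorname{tr}BG',\quad u=\operatorname{tr}BH^2,$$

$$U=\langle z,HBHz\rangle,\quad S=\langle z,Hz\rangle,\quad\xi=U/S.$$

Then

$$Y'=\hat Y-\xi,\qquad0\le\xi\le\hat Y,\qquad0\le Y-\hat Y+\Delta u\le\Delta^2\|H\|^2\hat Y.\tag{10}$$

Within a move, expectations are over $z$ only. We have $\mathbb EU=u$ and $\mathbb ES=\operatorname{tr}H$. By (9) and Minkowski's inequality, $\|U\|_{L^2}\le\beta^2u$ and $\|S\|_{L^2}\le\beta^2\operatorname{tr}H$.

*Step 1.* Fix $\delta\in(0,1)$ and let $s_j=1-j/D$, so that $\Delta=1/D$. We claim that, for both choices of $B$ and any deterministic $j\le(1-\delta)D$,

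$$e_j^B:=\frac{\operatorname{tr}BG_j(s_j)}{\operatorname{tr}BG_0(1)}-1=o_P(1).\tag{11}$$

Stop both processes when either exceeds $1/2$ in modulus. Before that time, $\|H\|\le1/\delta$, both $\hat Y$ and $u$ are $O(Y)$, and

$$D/2\le\operatorname{tr}H=D(1+e_j^{\rm Id})+O(1).$$

By (9), $\|S/\mathbb ES-1\|_{L^{10}}=O(d^{-1/5})$, so $\mathbb P(S<\mathbb ES/2)=O(d^{-2})$. Using $\xi\le\hat Y$ on this event and $\xi\le2U/\mathbb ES$ off it, we get $\mathbb E\xi^2=O(Y^2d^{-2})$. Hence

$$\mathbb E\xi=\frac u{\operatorname{tr}H}+\mathbb E\Big[\xi\Big(1-\frac S{\mathbb ES}\Big)\Big]=\frac u{\operatorname{tr}H}+O(Yd^{-6/5}).$$

Together with (10), this gives

$$|\mathbb E(Y'-Y)|\le\frac{cY}d\big(|e_j^{\rm Id}|+d^{-1/5}\big),\qquad\mathbb E(Y'-Y)^2\le\frac{cY^2}{d^2}.$$

Let $E_j$ be the sum of the unconditional second moments of the two stopped processes. Then $E_0=0$ and $E_{j+1}\le(1+c/d)E_j+cd^{-7/5}$. Since $j\le d$, it follows that $E_j=O(d^{-2/5})$. So stopping has vanishing probability, and (11) holds.

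Taking $\delta=\epsilon$ and using $G_n(0)\succeq G_n(s_n)$ proves (a).

*Step 2.* Fix an integer $\ell\ge1$ and put $\delta=\epsilon/(12\beta^4\ell)$. Run Step 1 up to $j_0=\lfloor(1-\delta)D\rfloor$. Then lower $s$ to zero in $\lfloor\epsilon d\rfloor$ equal moves, so that $\Delta\le3\delta/(\epsilon d)$ for large $d$. In case (b), this uses at most $n$ constraints in total.

Stop if $\operatorname{tr}G>2d$. Before that time, $\Delta\|G\|\le1/2$, so $H=G(1-\Delta G)^{-1}$ has trace at most $4d$. If $u>0$, the Cauchy-Schwarz inequality gives

$$\mathbb E\xi\ge\frac{u^2}{\mathbb E(US)}\ge\frac u{4\beta^4d}\ge\ell\Delta u,$$

and the conclusion is trivial if $u=0$. By (10) and convexity of the $\ell$th power,

$$\mathbb E(Y')^\ell\le\hat Y^{\ell-1}\mathbb EY'\le\hat Y^\ell-\ell\hat Y^{\ell-1}\Delta u\le Y^\ell .$$

So the stopped process $Y^\ell$ is a nonnegative supermartingale for both choices of $B$. By (11) and the maximal inequality, stopping has probability at most $2^{-\ell}+o(1)$. Likewise, for each $\zeta>0$,

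$$\mathbb P\big(Y_*>(1+\zeta)Y_0\big)\le2^{-\ell}+(1+\zeta)^{-\ell}+o(1).$$

Since $\ell$ is arbitrary, (b) follows. □

We next show that a small number of constraints costs nothing, even when $R$ contains the column $a_i$ with arbitrary power.

**Lemma 3.** *Fix $\epsilon\in(0,1)$. Let $R_0\succ0$, $p_i\ge0$, $t>0$ and $V\subseteq\mathbb H$ be deterministic, with $\psi_{R_0}(t)\ge\epsilon$ and $\operatorname{codim}V\le3M^{3/2}$. Then $R=R_0+p_iX_i$ satisfies*

$$h(R,t,V)=(1-o_P(1))\,h(R,t).$$

*Proof.* Divide $R$ by $\sqrt t$, and use $b=a_i/\sqrt M$ in place of $a_i$ in (3). This multiplies $h$ by a factor independent of $V$. So we may assume $t=1$ and $R=R_0+\bar p\,bb^H$ with $\bar p\geq0$. Write $m_Z(s)=b^H(Z+s)^{-1}b$.

*Step 1: coarsening the spectrum.* Fix an integer $L\ge24/\epsilon$. Split the eigenvalues of $R_0$, in increasing order, into $L$ consecutive groups of size $M/L+O(1)$. Let $P_\alpha$ project onto the eigenvectors of group $\alpha$, and let $\rho_\alpha$ be its largest eigenvalue. Put

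$$R_1=\sum_\alpha\rho_\alpha P_\alpha,\qquad R_2=R_1+\bar pL^{-2}I,\qquad\tilde R=R_2+\bar p\,bb^H\succeq R.$$

For $r,r'\ge0$ we have $\frac1{1+rr'}\le\frac1{1+r}+\frac1{1+r'}$. The hypothesis therefore gives $\operatorname{tr}(R_0+1)^{-1}\ge\epsilon M/2$. By (7), w.h.p. we have $m_{R_0}(1)\ge\epsilon/3$, and the weights $w_\alpha=\|P_\alpha b\|^2$ satisfy $|w_\alpha-1/L|\le1/(2L^2)$. We work on this event, on which $\|b\|^2\le2$.

Bounding the eigenvalues of group $\alpha$ below by $\rho_{\alpha-1}$, with $\rho_0=0$, gives for all $s>0$

$$s\,m_{R_0}(s)\le s\,m_{R_1}(s)+w_1+\sum_{\alpha\ge2}|w_\alpha-w_{\alpha-1}|\le s\,m_{R_1}(s)+2/L.\tag{12}$$

Moreover,

$$\Big(\frac1{m_{R_1}}\Big)'(s)=\frac{\sum_\alpha w_\alpha(\rho_\alpha+s)^{-2}}{\big(\sum_\alpha w_\alpha(\rho_\alpha+s)^{-1}\big)^2}\le\frac1{\min_\alpha w_\alpha}\le2L.$$

Let $\lambda=1+2/L$. The Sherman-Morrison formula now yields

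$$1/m_{\tilde R}=\bar p+1/m_{R_2}\le\lambda\,(\bar p+1/m_{R_1}).\tag{13}$$

The map $m\mapsto m/(1+\bar pm)$ is increasing and 1-Lipschitz. Hence (12) and (13) imply $s\,m_R(s)\le\lambda s\,m_{\tilde R}(s)+2/L$.

Now $h(R,1)$ is the double integral of $(1+rr')^{-1}$ against the spectral measure of $R$ at $b$. Integration in $r$ alone gives $s\,m_R(s)$ at $s=1/r'$. Replacing the measure in one variable at a time, we obtain

$$h(R,1)\le\lambda^2h(\tilde R,1)+12/L.$$

We also have $h(R,1)\le m_R(0)^2\le\bar p^{-2}$. In the other direction, (12) gives $m_{R_1}(1)\ge\epsilon/4$. By (13) and $1+rr'\le(1+r)(1+r')$,

$$h(\tilde R,1)\ge m_{\tilde R}(1)^2\ge\lambda^{-2}(\bar p+4/\epsilon)^{-2}.$$

Combining these bounds, and distinguishing whether $\bar p\le L^{1/3}$,

$$\frac{h(R,1)}{h(\tilde R,1)}\le\lambda^2\min\Big\{1+\frac{12(\bar p+4/\epsilon)^2}L,\ \Big(1+\frac4{\epsilon\bar p}\Big)^2\Big\}\le1+c_\epsilon L^{-1/3}.\tag{14}$$

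*Step 2: imposing the constraints.* Let $\mathcal K=\mathcal T_{\tilde R}+1$ and $\mathcal K_2=\mathcal T_{R_2}+1$. Since $R_2\preceq\tilde R\preceq(1+2L^2)R_2$,

$$\mathcal K_2\preceq\mathcal K\preceq(1+2L^2)^2\mathcal K_2 .$$

The space $\mathcal E=\operatorname{span}\{P_\alpha b\}$ contains $b$ and is invariant under $R_2$ and $\tilde R$. Hence the unconstrained maximizer $Q_*=\mathcal K^{-1}(bb^H)$ and the matrix $Z=\mathcal K_2^{1/2}Q_*$ both have range in $\mathcal E$.

Let $\Pi$ be the orthogonal projection onto $(\mathcal K_2^{1/2}V)^\perp$. It is deterministic and has rank at most $3M^{3/2}$. Completing the square in (3),

$$1-\frac{h(\tilde R,1,V)}{h(\tilde R,1)}=\min_{Q\in V}\frac{\langle Q-Q_*,\mathcal K(Q-Q_*)\rangle}{\langle Q_*,\mathcal KQ_*\rangle}\le(1+2L^2)^2\frac{\|\Pi Z\|_F^2}{\|Z\|_F^2}.\tag{15}$$

For a Hermitian $L\times L$ matrix $\Gamma$ over $\mathbb F$, let $\mathcal L_\Gamma(W)=\sum_{\alpha,\alpha'}\Gamma_{\alpha\alpha'}P_\alpha WP_{\alpha'}$. Then $Z=\mathcal L_\Gamma(bb^H)$ for some $\Gamma$, and $\|Z\|_F\ge\|\Gamma\|_F/(2L)$.

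For each member $\Gamma'$ of a fixed orthonormal basis of such matrices, $\mathcal L_{\Gamma'}$ is a deterministic contraction of $\mathbb H$. By (7),

$$\mathbb E\|\Pi\mathcal L_{\Gamma'}(bb^H)\|_F^2\le\frac{c\operatorname{rank}\Pi+M}{M^2}\to0.$$

The basis has at most $L^2$ members. Expanding $\Gamma$ in it shows that (15) is $o_P(1)$ for fixed $L$. Finally, $h(R,1,V)\ge h(\tilde R,1,V)$, and $L$ in (14) is arbitrary. □

The last lemma removes the dependence of $R$ on most columns. Let $\mathcal I$ index the $K_0=\lceil M^{3/2}\rceil$ largest $p_j$ with $j\ne i$, or all $j\neq i$ if there are fewer. Let $\mathcal J$ contain the remaining $j\ne i$. Put

$$R_0=\Big(\sigma^2+\sum_{j\in\mathcal J}p_j\Big)I+\sum_{j\in\mathcal I}p_jX_j,\qquad R^\circ=R_0+p_iX_i.$$

**Lemma 4.** *W.h.p., $(1-cM^{-1/4})R^\circ\preceq R\preceq(1+cM^{-1/4})R^\circ$.*

*Proof.* For deterministic $w_j\ge0$, Bernstein's inequality and a union bound over a $1/4$-net of the unit sphere give, with probability at least $1-2e^{-M}$,

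$$\Big\|\sum_jw_j(X_j-I)\Big\|\le c\Big(\sqrt{M\textstyle\sum_jw_j^2}+M\max_jw_j\Big).\tag{16}$$

Let $s=\sum_{\mathcal J}p_j$. If $s=0$, then $R=R^\circ$. Otherwise let $p_*=\min_{\mathcal I}p_j>0$. By (16), w.h.p.

$$\|R-R^\circ\|\le c(\sqrt{Mp_*s}+Mp_*),\qquad R^\circ\succeq(s+K_0p_*/2)I.$$

The ratio of these two bounds is $O(\sqrt{M/K_0})$. □

*Proof of Theorem 1.* Write $g=N/d$, so that $n:=|\mathcal J|=gd-o(d)$. By Lemma 4, replacing $R$ by $R^\circ$ changes every value of $h$ by a factor $1+o_P(1)$. Lemma 4 and eigenvalue interlacing also give

$$\sup_t|\psi_R(t)-\psi_{R_0}(t)|=o_P(1),\qquad\operatorname{tr}\,t(\mathcal T_{R^\circ}+t)^{-1}=d\,\psi_{R_0}(t)+O(M).\tag{17}$$

Let $V$ consist of the matrices with zero diagonal that are orthogonal to $X_j$ for all $j\in\mathcal I$. Its codimension is at most $3M^{3/2}$. Below, Lemma 2 is applied conditionally on the columns in $\mathcal I\cup\{i\}$, and Lemma 3 conditionally on those in $\mathcal I$. Both are used with $\epsilon/3$ in place of $\epsilon$.

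*Upper bound.* We may assume $g+\epsilon<1$. Choose $t$ with $\psi_{R_0}(t)=g+\epsilon/2$. Let $T$ be the compression of $\mathcal T_{R^\circ}$ to $V$. Let $v$ and $z_j$ $(j\in\mathcal J)$ be the projections of $X_i$ and $\sqrt\eta X_j$ onto $V$. Lemma 1 applies to these $z_j$ because $\Sigma$ is the identity on $V$.

Interlacing and (17) give $D=(g+\epsilon/2+o(1))d$. By (4), Lemma 2(a) and Lemma 3,

$$\frac1{\eta C_{ii}}\ge(1-o_P(1))\,h(R^\circ,t,V)\ge(1-o_P(1))\,h(R,t).$$

By (17), $t\le t_R(g+\epsilon)$ w.h.p., which proves the upper bound.

*Lower bound.* If $g\le\epsilon$, use (6). Otherwise choose $t$ with $\psi_{R_0}(t)=g-\epsilon/2$, and take

$$T=\Sigma^{-1/2}\mathcal T_{R^\circ}\Sigma^{-1/2},\qquad v=\Sigma^{-1/2}X_i,\qquad z_j=\sqrt\eta\,\Sigma^{-1/2}X_j\quad(j\in\mathcal J).$$

Since $T-\mathcal T_{R^\circ}$ has rank at most $2M$, we have $D=(g-\epsilon/2+o(1))d$. Drop the constraints indexed by $\mathcal I$ in (4), and apply Lemma 2(b):

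$$\frac1{\eta C_{ii}}\le(1+o_P(1))\,Y_0,\qquad Y_0=\langle X_i,(\mathcal T_{R^\circ}+t\Sigma)^{-1}X_i\rangle.$$

Let $Q_*$ be the maximizer for $h^\circ:=h(R^\circ,t)$. Writing a general matrix as $Q_*+E$ and using (7),

$$Y_0\le h^\circ+t\max_E\big\{(1-c_0)(\|\operatorname{diag}Q_*\|_F+\|E\|_F)^2-\|E\|_F^2\big\}\le h^\circ+\frac t{c_0}\|\operatorname{diag}Q_*\|_F^2 .$$

Every member of $V$ has zero diagonal, so

$$t\|\operatorname{diag}Q_*\|_F^2\le\min_{Q\in V}\langle Q-Q_*,(\mathcal T_{R^\circ}+t)(Q-Q_*)\rangle=h^\circ-h(R^\circ,t,V).$$

By Lemma 3 this is $o_P(1)\,h^\circ$. Therefore $1/(\eta C_{ii})\le(1+o_P(1))h(R,t)$. By (17), $t\ge t_R(g-\epsilon)$ w.h.p., which completes the proof. □

### 3.2. The Saturation Level of Nonzero and Zero Elements

**Assumption B.** The noise power is fixed, $N/d\to\gamma\in[0,1)$ and $K/M\to\kappa\in[0,\infty)$. The nonzero $p_j$ lie in a fixed compact subset of $(0,\infty)$, and their empirical law converges to a law $F$.

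We use two classical facts [15, Chs. 4 and 5]. First, the spectral distribution of $R/M$ converges to the generalized Marchenko-Pastur law $\mu$. Its transform $m(s)=\int(\rho+s)^{-1}d\mu(\rho)$ satisfies

$$\frac1{m(s)}=s+\kappa\int\frac{x\,dF(x)}{1+x\,m(s)},\qquad s>0,\tag{18}$$

and $\mu(\{0\})=(1-\kappa)_+$. Second, if $\kappa\ne1$, the Bai-Yin theorem places the $\min(K,M)$ nonzero eigenvalues of $APA^H/M$ in a fixed compact subset of $(0,\infty)$ w.h.p.

For a scalar $p\ge0$, let $\nu_p$ be the probability measure with transform $m/(1+pm)$. Its existence is shown in the next proof. Define

$$\Psi(\tau)=\iint\frac{\tau\,d\mu(\rho)\,d\mu(\rho')}{\rho\rho'+\tau},\qquad\Lambda_p(\tau)=\Big[\iint\frac{d\nu_p(\rho)\,d\nu_p(\rho')}{\rho\rho'+\tau}\Big]^{-1}.$$

**Theorem 2.** *Suppose Assumptions A and B hold and $p_i\to p\ge0$. The following limits hold in probability.*

*(a) If $\gamma+\kappa^2\le1$, then $\eta C_{ii}\to p^2$.*

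*(b) If $\gamma+\kappa^2>1$, then*

$$\eta C_{ii}\to\Lambda_p(\tau_*)>p^2.$$

*Here $\tau_*$ is the unique positive root of $\Psi(\tau)=\gamma$ when $\gamma>0$, and $\tau_*=0$ when $\gamma=0$.*

*Proof.* Theorem 1 has the following consequence. Suppose $t_M$ is deterministic and $\psi_R(t_M)\to g$ in probability. Then

$$\eta C_{ii}\,h(R,t_M)\le1+o_P(1)\ \text{ if }g>\gamma,\qquad\eta C_{ii}\,h(R,t_M)\ge1-o_P(1)\ \text{ if }g<\gamma.\tag{19}$$

Take $t_M=M^2\tau$, so that $g=\Psi(\tau)$. For $\kappa>0$, the function $\Psi$ increases continuously and strictly to $1$ from

$$\Psi(0+)=(\mu\otimes\mu)\{\rho\rho'=0\}=(1-\kappa^2)_+ .$$

For $\kappa=0$, we have $\Psi\equiv1$.

Consider the measure $M^{-1}\sum_k|u_k^Ha_i|^2\delta_{r_k/M}$, whose mass tends to one. Put $R_{-i}=R-p_iX_i$. By Sherman-Morrison, this measure has transform $m_M/(1+p_im_M)$, where

$$m_M(s)=M^{-1}a_i^H(R_{-i}/M+s)^{-1}a_i\to m(s)$$

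by independence and (7). Since $s\,m(s)/(1+p\,m(s))\to1$ as $s\to\infty$, the measure converges weakly in probability to a probability measure, namely $\nu_p$. By (5),

$$1/h(R,M^2\tau)\to\Lambda_p(\tau)\qquad(\tau>0).$$

If $\kappa>1$, the spectrum stays away from zero. This convergence and the continuity of $\Lambda_p$ then extend to $\tau=0$.

(a) Here $\Psi(\tau)>\gamma$ for all $\tau>0$. Since $\rho\rho'+\tau\le(\rho+\sqrt\tau)(\rho'+\sqrt\tau)$, (19) gives

$$\eta C_{ii}\le\big(p+1/m(\sqrt\tau)\big)^2+o_P(1).$$

If $m(0+)$ were finite, (18) would give $1=\kappa\int\frac{xm(0+)}{1+xm(0+)}dF(x)$, which is impossible for $\kappa\le1$. Letting $\tau\downarrow0$ and using (6) proves (a).

(b) If $\gamma>0$, apply (19) on both sides of $\tau_*$. If $\gamma=0$, then $\kappa>1$, and we use (19) for the upper bound and (6) for the lower bound.

For the strict inequality, note that

$$1/h(R,t)=\min_{a_i^HQa_i=1}\{\operatorname{tr}(RQRQ)+t\|Q\|_F^2\}\ge p_i^2+t/\|a_i\|^4.$$

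Thus $\Lambda_p(\tau_*)\ge p^2+\tau_*$. When $\tau_*=0$, we have instead $\Lambda_p(0)=(p+1/m(0))^2>p^2$. □

**Remark 1.** Suppose the nonzero powers and the noise are as in Assumption B, but $K/M\to\infty$. By (16), $R/\sum_jp_j\to I$ in operator norm. Theorem 1 then gives, for zero and nonzero elements alike,

$$\eta C_{ii}=\frac{1+o_P(1)}{1-\gamma}\Big(\frac1M\sum_jp_j\Big)^2.$$

In this case the floor in [4] is too small by a factor of order $(K/M)^2$.

**Remark 2.** Theorem 1 also covers columns rescaled to unit norm. Indeed, $\max_j|\|a_j\|^2/M-1|\to0$ in probability. By (2) and monotonicity, normalizing is equivalent to replacing $\sigma^2$ by $M\sigma^2$, up to a factor $1+o_P(1)$ in $C_{ii}$.

### 3.3. Further Results for Zero Elements

#### 3.3.1. Decay Rates Below the Threshold

**Theorem 3.** *Suppose Assumptions A and B hold, $\kappa<1$ and $p_i=0$. The following limits hold in probability.*

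*(a) If $\gamma<(1-\kappa)^2$, then*

$$M^2\,\eta C_{ii}\to\frac{\sigma^4}{(1-\kappa)^2-\gamma}.$$

*(b) If $(1-\kappa)^2<\gamma<1-\kappa^2$, then $M\,\eta C_{ii}\to\sigma^2\tau_1/\gamma$, where $\tau_1$ is the unique positive root of*

$$(1-\kappa)^2+2(1-\kappa)\int_{(0,\infty)}\frac{\tau\,d\mu(\rho)}{\rho+\tau}=\gamma.\tag{20}$$

*Proof.* Now $a_i$ is independent of $R$. Apply (8) with $B=t(\mathcal T_R+t)^{-1}$. By (7), the conditional mean of $\langle X_i,BX_i\rangle$ is $\eta^{-1}\operatorname{tr}B+O(M)$. So, for any deterministic $t=t_M>0$,

$$t\,h(R,t)/M^2=\psi_R(t)+o_P(1).\tag{21}$$

The matrix $R$ has $M-K$ eigenvalues equal to $\sigma^2$, and w.h.p. the other $K$ are of order $M$. Hence

$$\psi_R(\sigma^4\tau)\to(1-\kappa)^2\frac\tau{1+\tau},$$

and $\psi_R(\sigma^2M\tau)$ tends to the left side of (20). In cases (a) and (b) respectively, these limits are continuous and strictly increasing in $\tau$.

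For $\gamma>0$, both claims follow by applying (19) and (21) on either side of the point where the limit equals $\gamma$. For $\gamma=0$, letting $\tau\downarrow0$ gives the upper bound in (a). The lower bound follows from (6), because $a_i^HR^{-1}a_i/M\to(1-\kappa)/\sigma^2$. □

#### 3.3.2. Lower Bound for Arbitrary Dictionaries

The next inequality requires no randomness.

**Theorem 4.** *Let $A$ be any dictionary for which $J$ is invertible, and let $\theta_1\le\dots\le\theta_d$ be the eigenvalues of $\mathcal T_R$. Every set $\mathcal N$ of $n$ indices satisfies*

$$\sum_{i\in\mathcal N}\|a_i\|^2\sqrt{\eta C_{ii}}\ \ge\ \sum_{j=1}^n\sqrt{\theta_j}.$$

*Proof.* The minimizers in (2) satisfy $\langle X_j,Q_i\rangle=\delta_{ij}$. So the $Q_i$ with $i\in\mathcal N$ span a space of dimension $n$, each member of which satisfies $Q=\sum_{i\in\mathcal N}\langle X_i,Q\rangle Q_i$. Let $\Pi$ be the orthogonal projection onto this space. By Ky Fan's minimum principle,

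$$\sum_{j\le n}\sqrt{\theta_j}\le\operatorname{tr}(\Pi\mathcal T_R^{1/2}\Pi)=\sum_{i\in\mathcal N}\langle X_i,\Pi\mathcal T_R^{1/2}Q_i\rangle\le\sum_{i\in\mathcal N}\|X_i\|_F\,\|\mathcal T_R^{1/2}Q_i\|_F.$$

Finally, $\|X_i\|_F=\|a_i\|^2$ and $\|\mathcal T_R^{1/2}Q_i\|_F^2=\eta C_{ii}$. □

**Remark 3.** Both bounds for zero elements in [4] follow from the case $n=1$. To see what larger sets give, let $k=\min(K,M)$. Suppose $\|a_j\|^2\le c_1M$ for all $j$, and that $APA^H$ has $k$ eigenvalues of size at least $c_2M$. Then at most $d-d_k$ of the $\theta_j$ lie below $(c_2M)^2$, and at most $d_{M-k}$ lie below $\sigma^2c_2M$. Therefore

$$\max_{i\in\mathcal N}\sqrt{\eta C_{ii}}\ge\frac1{c_1}\max\Big\{c_2\Big(1-\frac{d-d_k}n\Big),\ \sigma\sqrt{\frac{c_2}M}\Big(1-\frac{d_{M-k}}n\Big)\Big\}.$$

Apply this to the $n$ zero elements with the smallest CRB. If $\gamma+\kappa^2>1$, a positive fraction of the zero elements saturates for every such dictionary. If $\kappa<1$ and $\gamma>(1-\kappa)^2$, a positive fraction has CRB of order at least $1/M$. So no design in this class improves either threshold of the random dictionary.

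## 4. COMPARISON IN THE SIMULATED SETTINGS OF [4]

The experiments in [4] use real Gaussian dictionaries and unit powers. For unnormalized columns and one snapshot, Theorems 2 and 3 give the following asymptotic values of $C_{ii}$. They are obtained analytically, and should be divided by the number of snapshots when there are several.

| Setting | Nonzero elements | Bound in [4] | Zero elements | Bound in [4] |
|---|---|---|---|---|
| $N=100,\ K=10$ | $2$ | $2$ | $2\sigma^4/M^2$ | $2\sigma^4/M^2$ |
| $N=4M,\ K=\lfloor M/4\rfloor$ | $2$ | $2$ | $\frac{32}9\sigma^4/M^2$ | $2\sigma^4/M^2$ |
| $N=4M,\ K=2M$ | $8$ | $2$ | $2$ | $2(\sqrt2-1)^4\approx0.059$ |

The last row uses $1/m(0)=\kappa-1$, which follows from (18).

All three settings have $\gamma=0$, so they cannot display the dependence of the threshold on $N$. For example, take $K=\lfloor M/2\rfloor$. The CRB of a zero element has order $M^{-2}$ for $\gamma<1/4$ and order $M^{-1}$ for $1/4<\gamma<3/4$, and it saturates for $\gamma>3/4$. The lower bound $1/h(R,0)$ in (6) has order $M^{-2}$ throughout.

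## 5. CONCLUSION

For random dictionaries, the MCRB is described by adding one scalar to the eigenvalue products in the bound of [4]. That floor is reached, and zero elements escape saturation, exactly when $\gamma+\kappa^2\le1$. Beyond this threshold, zero elements saturate for every dictionary with well-conditioned active columns, in the sense of Remark 3.

Our limits hold in probability for each index. We have not determined the decay rate of zero elements on the boundary curves $\gamma=(1-\kappa)^2$ and $\gamma=1-\kappa^2$. Assumption A also excludes discrete and constant-modulus entries.
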